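# Limits to Misspecification-Robust Asymptotic Refinements for Exponential Tilting Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Under misspecification, the exponential tilting and exponentially tilted empirical likelihood estimators use weights that may have only $q$ finite moments, even when the data have light tails. This paper determines how accurate inference on the pseudo-true value can then be, for $q>2$, iid data, and smooth moment functions with moments of all orders. Suppose that the weight can grow without bound in a direction that moves the estimator and leaves the pseudo-true value identified. Then no two-sided $t$ or Wald test with the usual local power can guarantee a size error of $O(n^{2-q})$. Under uniform first-order regularity, a randomized test that is first-order equivalent to the usual one attains this rate up to an arbitrarily small power of $n$. At conventional levels, the bootstrap of Lee (2016) cannot guarantee even the square root of this rate. Thus a two-sided error of $o(n^{-1})$ is attainable if and only if $q>3$, where Lee assumes $q>30$. An error of $O(n^{-2})$ is attainable if and only if $q>4$, while the bootstrap needs $q>6$.

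## 1 Introduction

This paper finds the best rate of asymptotic refinement for tests and confidence intervals (CI's) based on the exponential tilting (ET) and exponentially tilted empirical likelihood (ETEL) estimators when the model may be misspecified. As in Lee (2016), the data are iid and the moment function is smooth with moments of all orders. The rate depends on the number $q>2$ of finite moments of the tilting weight through
$$\delta_n=n^{1-q/2}.$$
In models where the weight can become large in the sense of Assumption 3 below, no one-sided test with the usual local power can guarantee a size error of $O(\delta_n)$, and no such two-sided test can guarantee $O(\delta_n^2)$. Under uniform first-order regularity, one randomized procedure attains both exponents up to an arbitrarily small loss. Three questions lead to these results: (i) Why do the weights matter? (ii) Why look beyond the bootstrap? (iii) Why are two-sided tests different?

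First, the ET estimator of Kitamura and Stutzer (1997) and Imbens, Spady, and Johnson (1998), and the ETEL estimator of Schennach (2007), weight an observation by $W=e^{\lambda_0'g(X,\theta_0)}$ in the limit. Under correct specification $W=1$. Under misspecification an exponential tail of $g$ becomes a polynomial tail of $W$. Lee (2016) proves that a bootstrap without the recentering of Hall and Horowitz (1996) gives refinements under misspecification. His conditions require more than 16 moments of $W$ for one-sided tests, more than 30 for symmetric and Wald tests, and an unspecified large number for the $O(n^{-2})$ rate of Hall (1988). He points out that such conditions restrict the permitted misspecification, and stresses the importance of weakening them.

Second, a negative result for one resampling scheme leaves open whether iteration, analytic correction, or trimming would do better. For example, Proposition 3.5 of arXiv:2612.33613 uses a rare observation of size $\sqrt n$ to show that rates for particular bootstrap tests of a mean are sharp. Bounds for all procedures go back to Bahadur and Savage (1956), and Hoeffding (1977) rules out nontrivial exactly similar tests of unbounded moment restrictions. The closest earlier work is Hall and Jing (1995), who give minimax bounds on the coverage error of one-sided intervals for a mean under three or four moments. The one-sided bound below is a counterpart of theirs.

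Third, a small bias affects two-sided coverage only quadratically. This is familiar from nonparametric smoothing; see Calonico, Cattaneo, and Farrell (2022). I show that the whole effect of heavy-tailed weights can be turned into a bias, and that its square cannot be removed. This is the main contribution. I know of no earlier determination of the two-sided rate, even for a population mean. One consequence is that a two-sided error of $o(n^{-1})$ is possible when the influence function has infinite kurtosis. Another is that the symmetric percentile-$t$ bootstrap is not rate optimal in this problem.

Section 2 gives the idea. Section 3 defines the estimators and tests, and Section 4 describes the new procedure. Section 5 contains the assumptions and theorems, Section 6 treats linear instrumental variables, and Section 7 concludes. All proofs are in the Appendix.

## 2 Asymptotic Refinement with Heavy-Tailed Weights

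This section is informal. Take a point at which the standardized influence function equals $A\sqrt n$, and give it probability $\nu/n$. A bound on the $q$th moment of the weight permits $\nu$ of order $\delta_n$. The point enters the sample with probability about $\nu$. When it does not, the $t$ statistic is centered near $-A\nu$.

The bootstrap reacts strongly when the point is present, because about a third of the resamples omit it. This produces an error of order $\nu$. A test that discards the point sees only the shift. If its local power departs from the level like the $k$th power of the shift, the resulting error has order $\nu^k$. Here $k=1$ for one-sided tests and $k=2$ for two-sided tests.

A test could try to offset the shift by changing its decision on samples that contain the point. But a rejection probability cannot move by more than one. In the coefficient of $\nu^k$, the shift contributes a multiple of $A^k$, and all such changes contribute $O(A^{k-1})$. For large $A$ they cannot cancel. This gives the lower bound.

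Attaining the bound takes more than trimming, because observations just below the threshold contribute to many Edgeworth terms. I remove these terms together. If $Y_1,\dots,Y_N$ are the points of a Poisson process, then
$$E\prod_{j}(1+i\omega'Y_j)=\exp\Big(i\omega'E\sum_jY_j\Big).\tag{2.1}$$
Multiplying by a normal characteristic function and inverting gives a random signed density whose expectation is exactly normal. Its negative part turns out to be negligible, so one can sample from it.

The product in (2.1) is the one used by McLeish (1974), and the identity underlies the Poisson estimator of Beskos et al. (2006). Sampling from the positive part of a signed kernel appears in Lou, Bresler, and Pananjady (2024). I also use medians of block estimates, as in Minsker (2015), and Taylor terms estimated from independent blocks, as in Koltchinskii and Li (2023).

## 3 Estimators and Test Statistics

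Let $X_1,\dots,X_n$ be iid random vectors with law $P$. Write $Pf=\int f\,dP$, $P^n$ for the law of the sample, and $\mathbb P_n$ for the empirical distribution. The set $\Theta\subset\mathbf R^{L_\theta}$ is compact and convex. The moment function $g(x,\theta)\in\mathbf R^{L_g}$ and the parameter of interest $\eta(\theta)\in\mathbf R^p$ are infinitely differentiable in $\theta$ on a neighborhood of $\Theta$. Let $G=\partial g/\partial\theta'$ and
$$B_j(x)=1+\max_{0\le l\le j}\sup_{\theta\in\Theta}\|\partial_\theta^lg(x,\theta)\|.$$

### 3.1 The ET and ETEL Estimators

Let $\lambda_P(\theta)$ minimize $Pe^{\lambda'g(\cdot,\theta)}$ over $\lambda$. The ET pseudo-true value $\theta_P$ maximizes $Pe^{\lambda_P(\theta)'g(\cdot,\theta)}$. The ETEL pseudo-true value minimizes $Pe^{\lambda_P(\theta)'(g(\cdot,\theta)-Pg(\cdot,\theta))}$. Put $\lambda_P=\lambda_P(\theta_P)$ and
$$W_P(x)=e^{\lambda_P'g(x,\theta_P)}.$$

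The first-order conditions form a just-identified system $P\psi(\cdot,\beta_P)=0$. For ET, $\beta=(\theta',\lambda')'$. For ETEL, $\beta=(\theta',\lambda',\kappa',\tau)'$, where $\tau_P=PW_P$ and $\kappa_P=-\tau_P(PW_Pgg')^{-1}Pg$ (Schennach, 2007, Lemma 9). The two systems are
$$\psi=e^{\lambda'g}\begin{bmatrix}G'\lambda\\ g\end{bmatrix}\qquad\text{and}\qquad
\psi=\begin{bmatrix}e^{\lambda'g}G'(\kappa+\lambda g'\kappa-\lambda)+\tau G'\lambda\\(\tau-e^{\lambda'g})g+e^{\lambda'g}gg'\kappa\\ e^{\lambda'g}g\\ e^{\lambda'g}-\tau\end{bmatrix}.$$
With everything evaluated at $\beta_P$, let $\Gamma_P=P\,\partial\psi/\partial\beta'$, $\Psi_P=P\psi\psi'$, $\dot\eta=\partial\eta/\partial\beta'$, and
$$V_P=\dot\eta\Gamma_P^{-1}\Psi_P(\dot\eta\Gamma_P^{-1})',\qquad u_P=-V_P^{-1/2}\dot\eta\Gamma_P^{-1}\psi,\qquad Z_n=n^{-1/2}\sum_{i=1}^nu_P(X_i).$$
The estimator is $\hat\beta=\beta_{\mathbb P_n}$, and the misspecification-robust variance estimator is $\hat V=V_{\mathbb P_n}$. A statistic takes an arbitrary finite value on samples where it is undefined.

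### 3.2 Tests and Local Power

A test of $H_0:\eta(\theta_P)=\eta_0$ is any measurable function $\phi_n$ of the sample with values in $[0,1]$. Its size error at a null distribution $P$ is $|P^n\phi_n-\alpha|$. Results for CI's and confidence regions follow by inversion.

Let $c:\mathbf R^p\to[0,1]$ be continuous almost everywhere. Put $h(b)=Ec(Z+b)$ with $Z\sim N(0,I_p)$, and suppose $h(0)=\alpha$. Say that $h$ has *order* $k\ge1$ if $|h(b)-\alpha|/\|b\|^k$ stays bounded away from zero and infinity as $b\to0$. Say that $\phi_n$ has *local power* $h$ at a null distribution $P$ if, for every bounded $v$ with $Pv=0$, its rejection probability under $(1+n^{-1/2}v)P$ converges to $h(P[u_Pv])$.

By Le Cam's third lemma, this holds whenever $\phi_n-c(Z_n)\to0$ in probability. Hence every test that is first-order equivalent to the robust one-sided $t$ test has order 1. Every test that is first-order equivalent to the robust two-sided $t$ or Wald test has order 2. The definition also admits inefficient tests.

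Lee's bootstrap Wald test rejects when $\mathcal W=n(\eta(\hat\theta)-\eta_0)'\hat V^{-1}(\eta(\hat\theta)-\eta_0)$ exceeds the $1-\alpha$ bootstrap quantile of $\mathcal W^*$. Here $\mathcal W^*$ is the same statistic computed from $n$ draws from $\mathbb P_n$, with $\eta(\hat\theta)$ in place of $\eta_0$. When $\eta$ is a coordinate of $\theta$, this is his symmetric $t$ test.

## 4 The Trimming and Gaussianization Procedure

Fix $\gamma\in(0,1/10]$ and an integer $d\ge2$. Let
$$r_n=n^{-1/2+\gamma},\qquad s_n=n^{-\gamma/6},\qquad n_1=n-2n^{1-\gamma/2}.$$
Set aside the last $\lceil n^{1-\gamma/2}\rceil$ observations and divide them into blocks of size $m=\lfloor n^{1-\gamma}\rfloor$. No observation is used twice. Brackets denote the arguments of a multilinear map, and $\varphi_V$ is the $N(0,V)$ density.

1. Compute the estimator on each of $\lceil\log^2n\rceil$ blocks. Let $\tilde\beta$ be the coordinatewise median.

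2. Let $\bar\psi(x)$ be the maximum of $\|\partial_\beta^j\psi(x,\beta)\|$ over $0\le j\le d+1$ and $\|\beta-\tilde\beta\|\le r_n$. Define
$$\chi(x)=\mathbf 1\{\bar\psi(x)\le1/r_n\},\qquad f(x)=\chi(x)\big(\partial_\beta^j\psi(x,\tilde\beta)\big)_{j=0}^d.$$
Let $\tilde\mu$ be the mean of $f$ over a block.

3. For an array $\mu=(\mu_0,\dots,\mu_d)$ shaped like $f$, let $b(\mu)$ be the zero of $\pi_\mu(b)=\sum_j\mu_j[b,\dots,b]/j!$ nearest the origin. Let $a(\mu)$ be $\eta$ evaluated at the $\theta$ part of $\tilde\beta+b(\mu)$. Put $a_j=D^ja(\tilde\mu)/j!$ and $U(x)=a_1[f(x)-\tilde\mu]$. Let $\tilde V$ be $2s_n^2I_p$ plus the mean of $UU'$ over a block.

4. Draw independent Poisson variables $N_1$ and $N_2$ with means $n_1$ and $1$. For $l\le N_2$, let $\bar f_{l1},\dots,\bar f_{ld}$ be means of $f$ over $d$ blocks, and let
$$R_l=\sum_{j=2}^da_j[\bar f_{l1}-\tilde\mu,\dots,\bar f_{lj}-\tilde\mu].$$
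List the vectors $\sqrt n\,U(X_i)/n_1$, $i\le N_1$, and $\sqrt nR_l$, $l\le N_2$, as $Y_1,\dots,Y_N$.

5. Put
$$S=\sum_jY_j,\qquad\Delta=\tilde V-\sum_jY_jY_j',\qquad K=\prod_j(1-Y_j'\nabla)\,\varphi_{\tilde V}.$$
Draw $\tilde S$ from the density proportional to $\max\{K,0\}$ on $\{x:\|\Delta^{-1/2}(x-S)\|\le\log n\}$.

6. Report $\tilde\eta=a(\tilde\mu)+\tilde S/\sqrt n$ and $\tilde V$.

If a step is undefined or the observations run out, report $\tilde\eta=0$ and $\tilde V=I_p$. Inference uses normal critical values. For $p=1$ the two-sided CI is $\tilde\eta\pm z_{\alpha/2}(\tilde V/n)^{1/2}$.

## 5 Main Result

Fix $q>2$. A class $\mathcal P$ of distributions is called *$q$-regular* if it satisfies the following.

**Assumption 1.**

(a) Each $P\in\mathcal P$ has a unique pseudo-true value, and $P\psi(\cdot,\beta_P)=0$. Over $\mathcal P$, $\theta_P$ stays away from the boundary of $\Theta$, and $\beta_P$, $\Gamma_P^{-1}$, and $V_P^{-1}$ are bounded.

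(b) $\sup_{P}PB_j^l<\infty$ for all $j$ and $l$.

(c) $\sup_PPW_P^q<\infty$.

(d) $\lim_{C\to\infty}\limsup_n\sup_PP^n(\|\hat\beta-\beta_P\|>C/\sqrt n)=0$.

The lower bounds start from one distribution $P_0$. Write $\beta_0$, $\lambda_0(\theta)$, $\Gamma_0$, $\Psi_0$, and $W$ for its characteristics, and let $\psi_0=\psi(\cdot,\beta_0)$ and $\eta_0=\eta(\theta_0)$.

**Assumption 2.** $P_0$ is concentrated on a set $\mathcal X_0$ on which every $B_j$ is bounded. The minimizer $\lambda_0(\theta)$ exists and is unique for each $\theta\in\Theta$. The pseudo-true value $\theta_0$ is unique and interior. The matrices $\Gamma_0$ and $V_{P_0}$ are nonsingular.

**Assumption 3.** There is a continuous curve $x_t$, $t\ge1$, in the sample space such that:

(a) $\lambda_0'g(x_t,\theta_0)=t$, $\ \sup_\theta\lambda_0(\theta)'g(x_t,\theta)\le5t/4$, and $\sup_tB_j(x_t)/t<\infty$ for every $j$.

(b) $\psi_0(x_t)$ is continuous in $t$ and lies in the range of $\Psi_0$. As $t\to\infty$, $\psi_0(x_t)/\|\psi_0(x_t)\|$ converges to a vector $e$ with $\dot\eta\Gamma_0^{-1}e\ne0$.

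Assumption 1(a) and (d) ask that first-order theory hold uniformly. Part (b) corresponds to Lee's conditions on $g$, and part (c) replaces his conditions on $q_1$ and $q_2$. No Cramér condition is imposed, and correct specification is allowed. Assumption 3 forces $\lambda_0\ne0$, so $P_0$ is misspecified. It says that large weights are possible, affect the estimator, and are not much larger at other values of $\theta$. Section 6 verifies it for instrumental variables.

Let $\mathcal S=\mathcal X_0\cup\{x_t:t\ge1\}$, after deleting from $\mathcal X_0$ the null set where $\psi_0$ is outside the range of $\Psi_0$. For a signed measure $Q$ put $\|Q\|_q=\int(1+W^q)\,d|Q|$. Define
$$\mathcal N=\{P\text{ a probability on }\mathcal S:\ P\psi_0=0,\ \|P-P_0\|_q\le\varepsilon\}.$$
Call $P\in\mathcal N$ *bounded* if $W$ is bounded $P$-almost surely.

**Theorem 1.** *Suppose Assumptions 2–3 hold, $q>2$, and $\varepsilon>0$ is small enough. Then $\mathcal N$ is $q$-regular and $\beta_P=\beta_0$ for all $P\in\mathcal N$. Let $\phi_n$ be any sequence of tests.*

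*(a) If $\phi_n$ has local power of order $k$ at $P_0$, then*
$$\delta_n^{-k}\sup_{P\in\mathcal N}|P^n\phi_n-\alpha|\to\infty.$$

*(b) If $\phi_n$ has local power of order $k$ at every bounded member of $\mathcal N$, then there is one fixed $P\in\mathcal N$, with $P\ge P_0/2$, such that*
$$\limsup_{n\to\infty}\delta_n^{-k}|P^n\phi_n-\alpha|=\infty.$$

The next theorem shows that the exponent is exact for every $k$.

**Theorem 2.** *Let $q>2$ and $0<\zeta<q/2-1$. Run the procedure of Section 4 with $\gamma=\min\{1/10,\zeta/(2q)\}$ and $d=\lceil q\rceil$. Put $\tilde Z_n=\sqrt n\,\tilde V^{-1/2}(\tilde\eta-\eta(\theta_P))$. The following hold uniformly over any $q$-regular class.*

*(a) $\tilde Z_n=Z_n+o_p(1)$ and $\tilde V=V_P+o_p(1)$.*

*(b) If $h(b)=Ec(Z+b)$ has order $k$, then $Ec(\tilde Z_n)=\alpha+O\big((n^\zeta\delta_n)^k\big)$.*

The two-sided bootstrap tests have order 2, yet they obey the bound for order 1.

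**Theorem 3.** *Suppose Assumptions 2–3 hold, $q>2$, $\varepsilon>0$ is small enough, and $0<\alpha\le1/6$. For Lee's symmetric $t$ and Wald bootstrap tests, both conclusions of Theorem 1 hold with $k=1$.*

**Remark 1.** For models satisfying Assumptions 2–3, the theorems give the following conditions for an error rate to be guaranteed on $q$-regular classes by a test with the usual local power. Here $0\le\xi<1/2$ and $\alpha\le1/6$. The second column reports the pointwise sufficient conditions in Theorem 1 of Lee (2016).

| Test and size error | Lee's condition | Necessary for his bootstrap | Necessary and sufficient for some test |
|---|---|---|---|
| One-sided, $o(n^{-1/2-\xi})$ | $q>16/(1-2\xi)$ | $q>3+2\xi$ | $q>3+2\xi$ |
| Two-sided or Wald, $o(n^{-1-\xi})$ | $q>30/(1-2\xi)$ | $q>4+2\xi$ | $q>3+\xi$ |
| Two-sided or Wald, $O(n^{-2})$ | $q$ large ($t$ test only) | $q>6$ | $q>4$ |

I do not prove that the third column is sufficient for the bootstrap.

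**Remark 2.** Theorem 1(b) concerns a single distribution, so it also limits pointwise statements such as Lee's. Since $P\ge P_0/2$, this distribution inherits any Cramér condition that $P_0$ satisfies. The error may have either sign, and the theorem does not rule out conservative tests.

**Remark 3.** Under correct specification $W_P=1$, so Assumption 1(c) holds for every $q$. Theorem 2 then delivers any polynomial rate under the rest of Assumption 1. The obstruction is created by misspecification.

The proofs have two parts. For Theorems 1 and 3, Lemma 1 shows that the perturbations leave the global pseudo-true value unchanged. Lemma 2 writes the rejection probability as a polynomial with bounded coefficients, and Lemma 3 turns a nonvanishing coefficient into a size error. For Theorem 2, Lemma 4 justifies sampling from $K$, and Lemma 5 controls the trimming and the nonlinearity.

## 6 Application: Linear Instrumental Variables

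Let $x=(y,w,z)$ and $g(x,\theta)=z(y-w'\theta)$ with $L_g>L_\theta$.

**Proposition 1.** *Suppose $P_0$ is misspecified, has a Lebesgue density, and satisfies Assumption 2 for ET or ETEL. Let $\zeta>0$. Once $\Theta$ is replaced by a small enough closed ball around $\theta_0$, Assumption 3 holds with $\|g(x_t,\theta_0)\|\le(1+\zeta)t/\|\lambda_0\|$.*

Assumption 2 survives small perturbations of the density on a bounded set. The proposition therefore covers distributions arbitrarily close to a strongly identified, correctly specified one.

The optimal exponent can be stated in terms of the degree of misspecification. Suppose $Pe^{\upsilon\|g(\cdot,\theta_P)\|}$ is bounded and $\|\lambda_P\|\le\ell<\upsilon/2$. Then Assumption 1(c) holds with $q=\upsilon/\ell$. Conversely, take $\|\lambda_0\|=\ell$ and $q=(1+\zeta)\upsilon/\ell$ in Proposition 1. The same exponential moment is then bounded over $\mathcal N$. By Theorems 1 and 2, the best two-sided error that can be guaranteed is
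$$n^{2-\upsilon/\ell},$$
up to an arbitrarily small power of $n$. GMM estimating functions are polynomials in $g$ and $G$, and have all moments under these same distributions.

To see the magnitudes involved, let $(y,w,z)$ be jointly normal with mean zero. Let $\varrho\in(0,1)$ be the multiple correlation between $y-w'\theta_P$ and $z$. Write $e_1$ for the standardized residual and $e_2$ for its standardized projection on $z$. Then $W_P=\exp\{-\varrho e_1e_2/(1-\varrho^2)\}$, because this tilt makes the residual independent of $z$. Hence $PW_P^q<\infty$ exactly when $q<1+1/\varrho$. Having more than 30 moments requires $\varrho<1/29$. Having more than 4 requires $\varrho<1/3$, and more than 3 requires only $\varrho<1/2$.

## 7 Conclusion

Under Assumptions 1–3, the exponent of the best size error for ET and ETEL is $k(q/2-1)$, where $k$ is the order of the local power function and $q$ is the number of moments of the weight. Robust refinements therefore depend on how misspecified the model is, whatever method is used. For two-sided inference, the bootstrap can guarantee at most half of the optimal exponent. The procedure of Section 4 shows that the exponent is attainable. No claim is made about its performance in small samples.

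## A Appendix: Lemmas and Proofs

Throughout, $C$ denotes a constant that does not depend on $n$. The map $\lambda_0(\theta)$ is continuous, being the unique minimizer of a jointly continuous convex function. Uniqueness also makes $P_0[e^{\lambda'g}gg']$ positive definite.

### A.1 Proof of Proposition 1

Misspecification gives $\lambda_0\ne0$ and, for ETEL, $\kappa_0\ne0$. Choose $w_1$ and $z_1$ with $\lambda_0'z_1=1$ and $\|z_1\|<(1+\zeta)/\|\lambda_0\|$. For ETEL require also $\kappa_0'z_1\ne0$. Let $x_t=(t(1+w_1'\theta_0),\,tw_1,\,z_1)$. Then
$$g(x_t,\theta)=tz_1\{1-w_1'(\theta-\theta_0)\},$$
so Assumption 3(a) holds on a small ball.

The function $\psi_0$ is analytic in $x$. A linear combination of its entries that vanishes $P_0$-almost surely therefore vanishes everywhere. This gives the range condition.

For ET, $\psi_0(x_t)=te^t(-w_1',z_1')'$. For ETEL, $\psi_0(x_t)=t^2e^t(\kappa_0'z_1)(-w_1',z_1',0,0)'+O(te^t)$. The admissible $z_1$ form a nonempty relatively open subset of a hyperplane that misses the origin, and $w_1$ is free. So the vectors $(-w_1',z_1')'$ span $\mathbf R^{L_\theta+L_g}$.

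It remains to show that the first $L_\theta+L_g$ columns of $\dot\eta\Gamma_0^{-1}$ are not all zero. For ET this follows from $V_{P_0}\ne0$. For ETEL, suppose $\dot\eta=(0,0,C_3,C_4)\Gamma_0$. The $\tau$ column gives $C_4=0$. The $\lambda$ columns then give $C_3P_0[Wgg']=0$. Thus $\dot\eta=0$, a contradiction. ∎

### A.2 Lemmas

Lemmas 1–3 use Assumptions 2–3. Fix $r>0$ so small that $\lambda'g(x_t,\theta)\le4t/3$ on
$$\mathcal K=\{(\theta,\lambda):\theta\in\Theta,\ \|\lambda-\lambda_0(\theta)\|\le r\}.$$
Fix a closed ball $\mathcal B$ around $\beta_0$ whose $(\theta,\lambda)$ part lies in $\mathcal K$, and on which $\|\Gamma_0^{-1}P_0\,\partial\psi/\partial\beta'-I\|\le1/4$.

Let $\mathcal F$ consist of the entries of $g$, $e^{\lambda'g}$, and $e^{\lambda'g}gg'$ for parameters in $\mathcal K$, and of $\psi$ and $\partial\psi/\partial\beta'$ for $\beta\in\mathcal B$. Let $\|Q\|_{\mathcal F}$ be the supremum of their absolute integrals under $Q$. On $\mathcal S$, Assumption 3(a) shows that $\mathcal F$ has envelope $C(1+W^{3/2})$. It also shows that $\|\psi_0\|^2$ and every power of $B_j$ are at most $C(1+W^q)$.

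**Lemma 1.** *(a) There is $\varepsilon_1>0$ with the following property. Every probability $Q$ on $\mathcal S$ with $QW^{3/2}<\infty$ and $\|Q-P_0\|_{\mathcal F}\le\varepsilon_1$ has a unique pseudo-true value, $\beta_Q$ is a zero of $Q\psi$ in $\mathcal B$, and $\|\beta_Q-\beta_0\|\le2\|\Gamma_0^{-1}Q\psi_0\|$.*

*(b) For small $\varepsilon$, the class $\mathcal N$ is $q$-regular. Each $P\in\mathcal N$ satisfies $\|P-P_0\|_{\mathcal F}\le\varepsilon_1/2$, $\beta_P=\beta_0$, and $\dot\eta\Gamma_P^{-1}e\ne0$, and $\Psi_P$ has the same range as $\Psi_0$.*

*Proof.* (a) Let $0<r'\le r$. On the sphere $\|\lambda-\lambda_0(\theta)\|=r'$, the function $P_0e^{\lambda'g}$ exceeds its minimum by a positive amount, uniformly in $\theta$. Since $Qe^{\lambda'g}$ is convex in $\lambda$, its minimizer tends to $\lambda_0(\theta)$ uniformly as $\|Q-P_0\|_{\mathcal F}\to0$. The minimizer is unique because the Hessian is positive definite.

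The criterion for $\theta$ therefore converges uniformly. Every optimizer, with its $\lambda$, $\kappa$, and $\tau$, converges to $\beta_0$. For small $\varepsilon_1$, each optimizer is thus interior and gives a zero of $Q\psi$ in $\mathcal B$. Also $\|\Gamma_0^{-1}Q\,\partial\psi/\partial\beta'-I\|\le1/2$ on $\mathcal B$, so for $\beta_1,\beta_2\in\mathcal B$,
$$\|\beta_1-\beta_2\|\le2\big\|\Gamma_0^{-1}Q\{\psi(\cdot,\beta_1)-\psi(\cdot,\beta_2)\}\big\|.$$
This gives uniqueness and the bound.

(b) By the envelope bounds, $\|P-P_0\|_{\mathcal F}$, $\|\Gamma_P-\Gamma_0\|$, and $\|\Psi_P-\Psi_0\|$ are $O(\varepsilon)$. Part (a) gives $\beta_P=\beta_0$. The range of $\Psi_P$ lies in that of $\Psi_0$, and so equals it for small $\varepsilon$. All claims except Assumption 1(d) follow.

The envelope of $\mathcal F$ is uniformly integrable over $\mathcal N$. On each set $\{W\le C\}$, the members of $\mathcal F$ are uniformly Lipschitz in their parameter. Hence $\|\mathbb P_n-P\|_{\mathcal F}\to0$ in probability, uniformly over $\mathcal N$. Apply (a) to $\mathbb P_n$, and Chebyshev's inequality to $\mathbb P_n\psi_0$. ∎

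Now fix a bounded $P\in\mathcal N$ and a constant $A\ge1$. Write $\Psi_P^+$ for the Moore–Penrose inverse. We have $\|\psi_0(x_t)\|\ge te^t/\|\lambda_0\|$. By continuity, for large $n$ there is a point $\bar x_n=x_{t_n}$ with
$$\psi_0(\bar x_n)'\Psi_P^+\psi_0(\bar x_n)=A^2n.$$
Here $t_n\to\infty$ and $t_ne^{t_n}=O(\sqrt n)$, so
$$W(\bar x_n)=o(\sqrt n).\tag{A.1}$$
Define $v_n=\psi_0(\bar x_n)'\Psi_P^+\psi_0/(A\sqrt n)$. Then
$$Pv_n=0,\qquad Pv_n^2=1,\qquad A\sqrt n\,P[v_n\psi_0]=\psi_0(\bar x_n).\tag{A.2}$$
In $L^\infty(P)$, $v_n$ converges to $v=e'\Psi_P^+\psi_0/(e'\Psi_P^+e)^{1/2}$. The vector $\rho=P[u_Pv]$ does not depend on $A$, and it is nonzero by Lemma 1(b).

Let $D_n$ be the point mass at $\bar x_n$. For complex $\nu$ and $t$ define
$$Q_{\nu,t}=\Big(1+\frac{t\,v_n}{\sqrt n}\Big)P+\frac\nu n(D_n-P),\qquad H_n(\nu,t)=Q_{\nu,t}^n\phi_n=\sum_{j,l}H_{n,jl}\,\nu^jt^l.$$
By (A.2), $Q_{\nu,-A\nu}\psi_0=0$. The coefficient of $\nu^k$ in $H_n(\nu,-A\nu)$ is
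$$J_{n,k}=\sum_{l=0}^kH_{n,k-l,l}\,(-A)^l.\tag{A.3}$$

**Lemma 2.** *(a) $|H_n(\nu,t)|\le\exp(2|\nu|+|t|^2/2)$, and $|H_{n,jl}|\le\exp(5/2)$ for all $j$ and $l$.*

*(b) If $\phi_n$ has local power $h$ at $P$, then $H_{n,0l}$ converges to the coefficient of $t^l$ in $h(t\rho)$.*

*Proof.* (a) By the Cauchy–Schwarz inequality, the total variation of $Q_{\nu,t}$ is at most $(1+|t|^2/n)^{1/2}+2|\nu|/n$. Raising this to the power $n$ gives the first bound. Cauchy's estimate on the unit bidisc gives the second.

(b) For real $t$, the squared Hellinger distance between $Q_{0,t}$ and $(1+tv/\sqrt n)P$ is $o(1/n)$. Hence $H_n(0,t)\to h(t\rho)$. By (a) and Vitali's theorem, the convergence extends locally uniformly to the complex plane, so the Taylor coefficients converge. ∎

**Lemma 3.** *Say that a bounded $P\in\mathcal N$ has property $(k)$ if $\liminf_n|J_{n,k}|>0$ for some $A\ge1$. If $P_0$ has property $(k)$, the conclusion of Theorem 1(a) holds. If every bounded member has it, the conclusion of Theorem 1(b) holds.*

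*Proof.* Let $P$ have property $(k)$. Fix $M>0$, and put $\nu_n=M\delta_n$ and $P_{n,j}=Q_{j\nu_n,-Aj\nu_n}$ for $j=0,\dots,k$. For large $n$ these are probabilities with bounded $W$. They satisfy $P_{n,j}\psi_0=0$ and $P_{n,j}\ge(1-o(1))P$. By (A.1),
$$\|P_{n,j}-P\|_q\le Cn^{-q/2}\{1+W(\bar x_n)^q\}+C\nu_n/\sqrt n\to0.$$
By Lemma 2(a) and Cauchy's estimate, the coefficients of $H_n(\nu,-A\nu)$ are at most $\exp(2+A^2/2)$ in modulus. Since $\nu_n\to0$, the $k$th difference satisfies
$$\sum_{j=0}^k(-1)^{k-j}\binom kj\big(P_{n,j}^n\phi_n-\alpha\big)=k!\,J_{n,k}\nu_n^k+O(\nu_n^{k+1}).$$
Therefore
$$\liminf_n\ \delta_n^{-k}\max_{j\le k}|P_{n,j}^n\phi_n-\alpha|\ \ge\ (M/2)^k\liminf_n|J_{n,k}|.\tag{A.4}$$
As $M$ is arbitrary, taking $P=P_0$ proves the first claim.

For the second, let $P^{(0)}=P_0$ and $n(0)=1$. Applying (A.4) at $P^{(l-1)}$, choose $n(l)>n(l-1)$ and a bounded $P^{(l)}\ge(1-4^{-l})P^{(l-1)}$ with $P^{(l)}\psi_0=0$ such that
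$$\|P^{(l)}-P^{(l-1)}\|_q\le2^{-l}\min\Big\{\varepsilon,\frac{\delta_{n(l-1)}^k}{n(l-1)}\Big\},\qquad\big|(P^{(l)})^{n(l)}\phi_{n(l)}-\alpha\big|\ge l\,\delta_{n(l)}^k.$$
Each $P^{(l)}$ lies in $\mathcal N$, so the induction continues. The sequence converges in $\|\cdot\|_q$ to some $P\in\mathcal N$ with $P\ge P_0/2$, and $n(l)\|P-P^{(l)}\|_q\le\delta_{n(l)}^k$. The size error at $P$ with sample size $n(l)$ is thus at least $(l-1)\delta_{n(l)}^k$. ∎

In the next two lemmas, a quantity is *negligible* if it is $O(n^{-l})$ for every $l$. An event is *overwhelming* if its complement has negligible probability. All bounds are uniform over the distributions considered.

**Lemma 4.** *Let $Y_1,\dots,Y_N$ be the points of a Poisson process on $\mathbf R^p$ whose intensity is finite and has finite second moments. Let $\tilde V$ be nonrandom with $\|\tilde V\|\le C$ and $\tilde V-E\sum_jY_jY_j'\succeq s_n^2I$. Suppose that*
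$$\mathcal G=\Big\{\Delta\succeq s_n^2I,\ \ \sum_j\|Y_j\|^3\le Cn^{-\gamma}\Big\}$$
*is overwhelming. Then the total variation distance between the law of $\tilde S$ in Step 5 and $N(ES,\tilde V)$ is negligible.*

*Proof.* The Fourier transform of $K$ is $\hat K(\omega)=e^{-\omega'\tilde V\omega/2}\prod_j(1+i\omega'Y_j)$. For a Poisson process and any integrable $F$, conditioning on $N$ gives $E\prod_j(1+F(Y_j))=\exp\{E\sum_jF(Y_j)\}$. Hence
$$E\hat K(\omega)=e^{i\omega'ES-\omega'\tilde V\omega/2},\qquad E|\hat K(\omega)|^2=e^{-\omega'(\tilde V-E\sum_jY_jY_j')\omega}\le e^{-s_n^2\|\omega\|^2}.$$
Fourier inversion, Fubini's theorem, and Minkowski's inequality give, for all $x$,
$$EK(x)=\varphi_{\tilde V}(x-ES),\qquad\{EK(x)^2\}^{1/2}\le s_n^{-p}.\tag{A.5}$$

We next show that $K$ is almost a probability density on $\mathcal G$. Put $z_j=\Delta^{-1/2}Y_j$, so that $\sum_j\|z_j\|^3\le Cn^{-\gamma/2}$. The function $K_1(x)=(\det\Delta)^{1/2}K(S+\Delta^{1/2}x)$ has transform $e^{-\|\omega\|^2/2}F(\omega)$, where now
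$$F(\omega)=\prod_j(1+i\omega'z_j)\exp\{-i\omega'z_j-(\omega'z_j)^2/2\}.$$
For real $\omega$ we have $|F|\le1$, because $1+x^2\le e^{x^2}$. Let $\ell_n=n^{\gamma/7}$. For complex $\omega$ with $\|\omega\|\le\ell_n$, we have $\sum_j|\omega'z_j|^3\to0$ uniformly. Since $\log(1+ix)-ix-x^2/2=O(|x|^3)$, it follows that $|F|\le2$ there for large $n$.

By Cauchy's estimate along lines, the homogeneous Taylor terms of $F$ satisfy $|F_l(\omega)|\le2(\|\omega\|/\ell_n)^l$. Thus, for each fixed $D$ and all real $\omega$,
$$\Big|F(\omega)-1-\sum_{l=1}^DF_l(\omega)\Big|\le C(\|\omega\|/\ell_n)^{D+1}.$$
For $\|\omega\|\le\ell_n/2$ this follows by summing the series, and otherwise from $|F|\le1$. Inverting,
$$\sup_x\big|K_1(x)-\varphi_I(x)\{1+\Pi(x)\}\big|\le C\ell_n^{-D-1}.$$
Here $\Pi$ is a polynomial of degree at most $D$, with coefficients $O(1/\ell_n)$ and $\int\varphi_I\Pi=0$. It is real because $F(-\omega)=\overline{F(\omega)}$.

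On $\|x\|\le\log n$ we have $1+\Pi>0$ for large $n$. Outside this ball, $\varphi_I(1+\Pi)$ is negligible in supremum norm and in $L^1$. Since $D$ is arbitrary, three operations each change $K_1$ negligibly in supremum norm: taking the positive part, restricting to the ball, and normalizing. Also $(\det\Delta)^{-1/2}\le s_n^{-p}$. So the sampling density $\tilde K$ of Step 5 is well defined on $\mathcal G$, and $\sup_x|\tilde K-K|$ is negligible there.

By (A.5) and the Cauchy–Schwarz inequality,
$$\big|E[\tilde K(x)\mathbf 1_{\mathcal G}]-\varphi_{\tilde V}(x-ES)\big|\le E\big[|\tilde K(x)-K(x)|\mathbf 1_{\mathcal G}\big]+s_n^{-p}\Pr(\mathcal G^c)^{1/2},$$
which is negligible uniformly in $x$. The law of $\tilde S$ dominates the measure with density $E[\tilde K\mathbf 1_{\mathcal G}]$. The ball $\|x-ES\|\le\log n$ carries all but a negligible part of the normal law. Integrating over this ball completes the proof. ∎

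In what follows, imagine that Step 4 has unlimited independent observations. With overwhelming probability $|N_1-n_1|\le n^{2/3}$ and $N_2\le\log^2n$, in which case the actual sample suffices for large $n$. Let $\tilde E$ denote expectation given Steps 1–3.

**Lemma 5.** *Under the conditions of Theorem 2, the following hold on an overwhelming event determined by Steps 1–3.*

*(a) $\sqrt n\{a(\tilde\mu)-\eta(\theta_P)\}+\tilde ES=O(n^\zeta\delta_n)$.*

*(b) $P\|U-V_P^{1/2}u_P\|^2\to0$ and $n\tilde E\|R_1\|^2\to0$.*

*(c) $\tilde V-V_P\to0$. Conditionally on Steps 1–3, the hypotheses of Lemma 4 hold, and $\Delta\preceq3s_n^2I$ with overwhelming probability.*

*Proof.* Since $\sqrt m\,r_n\to\infty$, Assumption 1(d) shows that for large $n$ each block estimate is within $r_n/\sqrt{\dim\beta}$ of $\beta_P$ with probability at least $3/4$. By Hoeffding's inequality, $\|\tilde\beta-\beta_P\|\le r_n$ is overwhelming. Condition on such a $\tilde\beta$.

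Let $q'=q-\zeta>2$ and $\Xi=C(1+W_P)B_{d+2}^{d+3}$, with $C\ge1$ large. By Hölder's inequality, $P\Xi^{q'}$ is bounded. The function $\Xi$ bounds $\psi$ and its first $d+1$ derivatives at $\beta_P$. Where $B_{d+2}\le1/r_n$, the exponent $\lambda'g$ varies by $O(1)$ over $\|\beta-\beta_P\|\le2r_n$, so $\bar\psi\le\Xi$. Elsewhere $\Xi>1/r_n$. Consequently
$$\chi\bar\psi\le\Xi,\qquad\{\chi=0\}\subset\{\Xi>1/r_n\},\qquad P[(1-\chi)\Xi]\le Cr_n^{q'-1}.\tag{A.6}$$

Let $\mu=Pf$. We have $\|f\|\le C/r_n$ and $P\|f\|^2\le C$. By Bernstein's inequality, a block mean of $f$ is within $r_n$ of $\mu$ except with probability at most $C\exp(-n^\gamma/C)$. Condition also on $\|\tilde\mu-\mu\|\le r_n$.

(a) By (A.6) and $P\psi(\cdot,\beta_P)=0$, we have $\mu_0=O(r_n)$ and $\mu_1=\Gamma_P+O(r_n)$, and $\mu$ is bounded. Apply the implicit function theorem at $\mu^\circ=(0,\mu_1,\dots,\mu_d)$. On a ball of fixed radius around $\mu^\circ$, $b(\cdot)$ is the only zero in a fixed ball around the origin, and $a$ has bounded derivatives through order $d+1$. Both $\mu$ and $\tilde\mu$ are within $O(r_n)$ of $\mu^\circ$.

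Taylor's theorem and (A.6) give
$$\pi_\mu(\beta_P-\tilde\beta)=P[\chi\,\psi(\cdot,\beta_P)]+O(r_n^{d+1})=O(r_n^{q'-1}).$$
Subtracting this vector from $\mu_0$ gives an array whose zero is $\beta_P-\tilde\beta$, and at which $a$ equals $\eta(\theta_P)$. Hence $a(\mu)=\eta(\theta_P)+O(r_n^{q'-1})$.

Because the blocks are independent,
$$\tilde ES=\sqrt n\sum_{j=1}^da_j[\mu-\tilde\mu,\dots,\mu-\tilde\mu]=\sqrt n\{a(\mu)-a(\tilde\mu)+O(r_n^{d+1})\}.$$
Finally, $\sqrt n\,r_n^{q'-1}=\delta_nn^{\zeta/2+\gamma(q'-1)}\le n^\zeta\delta_n$.

(b) Since $b(\mu^\circ)=0$, we have $Db(\mu^\circ)[f]=-\mu_1^{-1}f_0$. So $U=-\dot\eta\Gamma_P^{-1}f_0+O(r_n\Xi)$. Moreover,
$$\|f_0-\psi(\cdot,\beta_P)\|\le Cr_n\Xi+\Xi\mathbf 1\{\Xi>1/r_n\},$$
which tends to zero in $L^2(P)$ because $q'>2$. Independence of the blocks gives $n\tilde E\|R_1\|^2\le Cnr_n^4=Cn^{-1+4\gamma}$.

(c) We have $\|UU'\|\le C/r_n^2$ and $P\|UU'\|^2\le C/r_n^2$. The quantity $mr_n^2s_n^4$ has order $n^{\gamma/3}$. By Bernstein's inequality, the block mean of $UU'$ is within $s_n^2/2$ of $PUU'$ with overwhelming probability. Condition on this too. Then $\tilde V-V_P\to0$ by (b).

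Given Steps 1–3, the $Y_j$ are the superposition of two independent Poisson processes. We have
$$\tilde E\sum_jY_jY_j'=(n/n_1)PUU'+n\tilde ER_1R_1'=PUU'+o(s_n^2).$$
With overwhelming conditional probability, $|N_1-n_1|\le n^{2/3}$, $N_2\le\log^2n$, and every $\|R_l\|\le Cr_n^2$. Apply Bernstein's inequality to $\sum_{i\le N_1}U(X_i)U(X_i)'$ given $N_1$. It shows that $\sum_jY_jY_j'$ is within $s_n^2/2$ of $PUU'$ with overwhelming probability.

Both $\tilde V-\tilde E\sum_jY_jY_j'$ and $\Delta$ then lie between $s_n^2I$ and $3s_n^2I$. On the same event $\max_j\|Y_j\|\le Cn^{-\gamma}$ and $\sum_j\|Y_j\|^2\le C$, so $\sum_j\|Y_j\|^3\le Cn^{-\gamma}$. ∎

### A.3 Proof of Theorem 1

The first assertion is in Lemma 1(b). Suppose $\phi_n$ has local power $h$ of order $k$ at a bounded $P$. Since $\rho\ne0$, the coefficient $h_k$ of $t^k$ in $h(t\rho)$ is nonzero. It does not depend on $A$. By (A.3) and Lemma 2,
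$$\liminf_n|J_{n,k}|\ge|h_k|A^k-k\exp(5/2)A^{k-1}.$$
This is positive for large $A$, so $P$ has property $(k)$. Lemma 3 gives (a) and (b). ∎

### A.4 Proof of Theorem 2

Condition on Steps 1–3, on the event of Lemma 5. Let $b_n$ be the vector in Lemma 5(a), so that
$$\sqrt n\{\tilde\eta-\eta(\theta_P)\}=\tilde S-\tilde ES+b_n.$$
By Lemma 4, the conditional law of $\tilde Z_n$ is within negligible total variation distance of $N(\tilde V^{-1/2}b_n,I)$. Since $\tilde V^{-1}$ is bounded and $b_n\to0$, we have $h(\tilde V^{-1/2}b_n)=\alpha+O(\|b_n\|^k)$. Averaging over Steps 1–3 proves (b).

For (a), replace $U$ by $V_P^{1/2}u_P$ in $S-\tilde ES$ and delete the terms $R_l$. The change has mean zero and second moment
$$(n/n_1)P\|U-V_P^{1/2}u_P\|^2+n\tilde E\|R_1\|^2\to0.$$
Since $n_1/n\to1$ and $N_1/n\to1$ in probability, it follows that $S-\tilde ES=V_P^{1/2}Z_n+o_p(1)$. With overwhelming probability, $\|\tilde S-S\|\le\sqrt3\,s_n\log n$. Together with $b_n\to0$ and $\tilde V-V_P\to0$, this proves (a). ∎

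### A.5 Proof of Theorem 3

By Lemma 3, it suffices to show that every bounded $P\in\mathcal N$ has property $(1)$.

Under $P$, apply Lemma 1(a) and a mean value expansion to the sample and to the bootstrap sample. The ordinary and bootstrap central limit theorems show that $\mathcal W=\|Z_n\|^2+o_p(1)$ and that the critical value converges to the chi-square quantile. The local power is therefore that of the Wald test. Lemma 2(b) gives $H_{n,00}\to\alpha$ and $H_{n,01}\to0$.

The test is symmetric in the observations, so $H_{n,10}=\alpha_n-H_{n,00}$. Here $\alpha_n$ is the rejection probability when $X_1=\bar x_n$ and the other observations are iid $P$. Thus $J_{n,1}=\alpha_n-\alpha+o(1)$. We show that $\limsup_n\alpha_n\le\alpha/2$ for large $A$.

By (A.1), the point $\bar x_n$ contributes $O(n^{-1/4})$ to $\|\mathbb P_n-P\|_{\mathcal F}$. Lemma 1(a) gives $\hat\beta-\beta_0=O_p(n^{-1/2})$, and the sample Jacobian converges to $\Gamma_P$. By (A.2), $u_P(\bar x_n)/\sqrt n\to y:=A\rho$. The envelope bound gives $\psi(\bar x_n,\hat\beta)-\psi_0(\bar x_n)=O_p(n^{1/4})$. With $Z_n^\circ=n^{-1/2}\sum_{i\ge2}u_P(X_i)$, we obtain
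$$\sqrt n\,V_P^{-1/2}\{\eta(\hat\theta)-\eta_0\}=Z_n^\circ+y+o_p(1),\qquad V_P^{-1/2}\hat VV_P^{-1/2}=I+yy'+o_p(1).$$
For any vector $z$,
$$(z+y)'(I+yy')^{-1}(z+y)=\min_{t\in\mathbf R}\{\|z+y-ty\|^2+t^2\}\le\|z\|^2+1.$$
Hence $\mathcal W\le\|Z_n^\circ\|^2+1+o_p(1)$.

A bootstrap sample omits $X_1$ with probability tending to $\exp(-1)$. Given that it does, it consists of $n$ draws from the other observations. The same expansion then gives $\mathcal W^*=\|Z_n^*-y\|^2+o_p(1)$, where $Z_n^*$ is asymptotically standard normal given the data.

Since $2\alpha\le1/3<\exp(-1)$, we can take $A$ so large that
$$\exp(-1)\Pr(\|Z-y\|>\|y\|/2)>2\alpha,\qquad\Pr(\|Z\|^2+1\ge\|y\|^2/4)\le\alpha/2.$$
With probability tending to one, the bootstrap probability of $\mathcal W^*>\|y\|^2/4$ then exceeds $2\alpha$. The critical value therefore exceeds $\|y\|^2/4$. This holds for the usual quantile, and also for Lee's convention of bringing the bootstrap distribution function closest to $1-\alpha$. Thus $\limsup_n\alpha_n\le\alpha/2$, and $\liminf_n|J_{n,1}|\ge\alpha/2$. ∎
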